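# A Square-Root Barrier for Lipschitz-Regularized Teacher Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Liu and Shang argue that a distillation teacher should learn the true label distribution of its own training data, and they propose global Lipschitz regularization for this purpose. We determine how accurate such a teacher can be in the worst case. If the inputs representing one feature vary by at most $\nu$, the error is of order $\sqrt\nu$, whereas a linear dependence on $\nu$ is achievable. One distribution forces this error for all Lipschitz constants simultaneously, so even oracle tuning does not help. On data of intrinsic dimension $k\ge3$, in a sufficiently large fixed ambient dimension, the oracle-tuned rate is exactly $N^{-1/(2k)}$, against the minimax rate $N^{-1/(k+2)}$. The construction is a ratchet that turns centered but skewed label noise into a systematic drift. It needs no signal: when labels are independent of inputs, the worst-case error is linear in $\nu$ if the two classes are balanced and of square-root order otherwise. Averaging labels locally before training removes the barrier.

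## 1 Introduction

In knowledge distillation, a student is trained on the predictions of a teacher (Hinton et al., 2015). Statistical analyses explain the benefit by how close those predictions are to the true label distribution (Menon et al., 2021; Dao et al., 2021). The student usually reuses the teacher's inputs, so the teacher must be accurate on the very examples whose noisy labels it has seen.

Dong et al. (2022) study this requirement under a mixed-feature distribution. Their key lemma compares each prediction with the mean label of the corresponding feature. The discrepancy is linear in the Lipschitz constant times the variation of the feature. Their training method, SoTeacher, accordingly penalizes the Lipschitz constant.

The lemma and the method use different constraints. The lemma restricts only pairs of inputs that represent the same feature. Feature names are not observed, so the method restricts all pairs. One might expect a careful choice of the regularization weight to recover the linear bound.

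We show that no choice does. A globally Lipschitz teacher fits a small amount of label noise, and on suitable inputs it fits more when its logit has a large-scale slope. It then creates a slope that is absent from the true label distribution. Loosening the constraint preserves this incentive, while tightening it enough to suppress the slope erases real signal elsewhere.

Our contributions are the following.

- We show that the worst-case dependence on the feature variation is exactly $\sqrt\nu$, even if the Lipschitz constant is chosen with knowledge of the sample and the truth (Theorem 3.6).
- We determine the oracle-tuned rate $N^{-1/(2k)}$ for every intrinsic dimension $k\ge3$ (Theorem 3.8). The earlier lower bounds for Lipschitz regression that we know of concern a prescribed constant. Ours shows that tuning gains at most a constant factor in the worst case.
- For labels independent of inputs, we show that the linear bound holds exactly when the classes are balanced (Theorems 3.3 and 3.5).

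## 2 Preliminaries

We consider binary classification with i.i.d. examples $(x_i,y_i)\in\mathbb R^b\times\{0,1\}$, $i\in[N]$. Let $\sigma$ be the sigmoid and write $P(y=1\mid x)=\sigma(f^*(x))$ and $p_i^*=\sigma(f^*(x_i))$. Distances are Euclidean.

**Lipschitz-regularized teacher.** For $L\ge0$, let

$$
\hat f_L\in\arg\min_{\mathrm{Lip}(f)\le L}\ \sum_{i}\Big[\log\big(1+e^{f(x_i)}\big)-y_if(x_i)\Big]. \tag{1}
$$

Its values on the sample are unique by strict convexity. If all labels are $1$ or all are $0$, we set $\hat f_L=+\infty$ or $-\infty$, respectively.

A minimizer $f$ of cross-entropy plus a nondecreasing penalty on $\mathrm{Lip}(f)$ solves (1) with $L=\mathrm{Lip}(f)$. A lower bound that holds for all $L$ simultaneously therefore covers all penalty weights and all rules for selecting them.

**Ideal objective.** Following Dong et al., we measure the error on the training inputs:

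$$
\mathrm{Err}(L)=\frac1N\sum_i\big|\sigma(\hat f_L(x_i))-p_i^*\big| .
$$

**Research questions.**

(i) *How small is this error under the best choice of $L$?*

(ii) *Can the same function class do better with different training targets?*

Sections 3 and 4 answer these questions. Proofs are in Appendix A.

## 3 Limits of Learning the True Label Distribution under a Lipschitz Constraint

### 3.1 Notations and Problem Setup

**Notation.** The letters $c,C$ denote positive constants, and subscripts indicate what they depend on. The label noise is $\xi_i=y_i-p_i^*$.

**Data distribution.** We take the model of Dong et al. with one patch, two classes and no transformations. Their modified softmax is then the ordinary one. We bound the diameter of each feature, which also bounds its variance, and we allow atoms.

**Definition 3.1 (Mixed-feature distribution of spread $\nu$).** Draw a feature name $z$ from a finite vocabulary $\mathcal Z$. Given $z$, draw independently an input $x$ from a distribution whose support has diameter at most $\nu$, and a label $y\sim\mathrm{Bernoulli}(p_z)$. We require a 1-Lipschitz $f^*$ with $\sigma(f^*)=p_z$ on the support of each feature $z$.

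The true logit is thus constant on each feature and feasible in (1) for every $L\ge1$.

**Feature-wise and global constraints.** Suppose the Lipschitz constraint is imposed only within each feature. The logits of one feature can then be shifted freely, so its mean prediction equals its mean label. Its predictions also differ from one another by at most $L\nu/4$. The expected error is therefore at most

$$
\tfrac14L\nu+\tfrac12\sqrt{|\mathcal Z|/N}. \tag{2}
$$

This is the linear bound of Dong et al. in our setting, combined with the usual sampling error of per-feature means. A global constraint does not allow free shifts, and gives a weaker guarantee.

**Proposition 3.2 (Upper bound).** Under Definition 3.1, for every $L\ge\mathrm{Lip}(f^*)$,

$$
\mathbb E\,\mathrm{Err}(L)\le\tfrac12\sqrt{L\nu}+\tfrac12\sqrt{|\mathcal Z|/N}.
$$

### 3.2 A Hypothetical Case: Labels Independent of Inputs

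We begin with $p_z=p$ for all $z$. For balanced classes, symmetry restores the linear bound.

**Theorem 3.3 (Balanced labels).** If $p_z=1/2$ for all $z$, then for every $L\ge0$,

$$
\mathbb E\,\mathrm{Err}(L)\le C\Big(L\nu+\sqrt{|\mathcal Z|\log(2N)/N}\Big).
$$

For $p\ne1/2$ the noise is skewed. Consider two nearby input points whose noise sums are $X$ and $X'$. Opposite signs can be cancelled by moving the signed amount

$$
F(X,X')=\min(X_+,X'_-)-\min(X_-,X'_+)
$$

from the first point to the second, where $X_\pm=\max(\pm X,0)$. Although both sums are centered, this transfer can have a preferred direction.

**Lemma 3.4 (Drift).** Let $0<p<1/2$. Let $X$ and $X'$ be independent sums of $\mathrm{Poisson}(2\lambda)$ and $\mathrm{Poisson}(\lambda)$ many independent copies of $y-p$, where $y\sim\mathrm{Bernoulli}(p)$. As $\lambda\to0$,

$$
\mathbb E F(X,X')=p(1-p)\min(p,1-2p)^2\,\lambda^3+O(\lambda^4).
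$$

We arrange many such pairs in chains of length about $\sqrt\nu$, all pointing the same way. A slope of order one along the chains improves the fit to the noise by order $\nu$ per example. It moves predictions by order $\sqrt\nu$, which costs only order $\nu$ in population loss. This balance suggests the next result.

**Theorem 3.5 (Unbalanced labels).** Fix $p\in(0,1)\setminus\{1/2\}$. Suppose $0<L\nu\le c_p$ and $N\ge C_p(L\nu)^{-3}$. There is a mixed-feature distribution of spread $\nu$ with $p_z=p$ for all $z$, $|\mathcal Z|\le C(L\nu)^{-3}$ and $b\le C_p+\log_2N$, such that with probability at least $3/4$,

$$
\mathrm{Err}(L)\ge c_p\sqrt{L\nu}.
$$

Predictions vary by at most $L\nu/4$ within a feature. For small $L\nu$, the error therefore persists after the predictions are averaged over each feature.

### 3.3 Realistic Case

The teacher in Theorem 3.5 could succeed by taking $L=0$. Giving one feature a different label distribution removes that option.

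**Theorem 3.6 (No Lipschitz constant helps).** Let $0<\nu\le c$ and $N\ge C\nu^{-3}$. There is a mixed-feature distribution of spread $\nu$ with $|\mathcal Z|\le C\nu^{-3}$ and $b\le C+\log_2N$, such that with probability at least $3/4$,

$$
\mathrm{Err}(L)\ge c\sqrt\nu\qquad\text{for all }L\ge0\text{ simultaneously}.
$$

The ratio $N/|\mathcal Z|$ can be arbitrarily large. Once $N\ge|\mathcal Z|/\nu$, the bound matches Proposition 3.2 at $L=1$.

The construction also gives an exact rate in a dimension that does not grow with $N$.

**Definition 3.7 (Intrinsic dimension $k$).** The class $\mathcal P_{b,k}$ consists of distributions on $[0,1]^b\times\{0,1\}$ with a 1-Lipschitz true logit whose input support, for every $\rho\in(0,1]$, splits into at most $A_k\rho^{-k}$ sets of diameter at most $\rho$. Here $A_k$ is a sufficiently large constant depending only on $k$. For $k=b$ the support condition is automatic.

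**Theorem 3.8 (Exact rate under oracle tuning).** There is an absolute constant $b_0$ such that the following holds for all integers $b\ge b_0$, $3\le k\le b$ and $N\ge C_k$. Every distribution in $\mathcal P_{b,k}$ satisfies

$$
\mathbb E\,\mathrm{Err}(1)\le C_kN^{-1/(2k)}.
$$

Some distribution in $\mathcal P_{b,k}$ satisfies, with probability at least $3/4$,

$$
\mathrm{Err}(L)\ge c_kN^{-1/(2k)}\qquad\text{for all }L\ge0\text{ simultaneously}.
$$

The lower bounds in Theorems 3.5, 3.6 and 3.8 also hold for least squares over $L$-Lipschitz functions with binary responses (Appendix A.6). In particular, its oracle-tuned in-sample squared error is at least of order $N^{-1/k}$ in the worst case.

## 4 Removing the Square Root

Let $\tilde y_i$ be the mean of the labels $y_j$ with $\|x_j-x_i\|\le\rho$. Train by (1) with $\tilde y_i$ in place of $y_i$, and call the resulting error $\widetilde{\mathrm{Err}}(L)$.

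**Proposition 4.1 (Locally averaged labels).** Suppose $f^*$ is 1-Lipschitz and the input support splits into $n$ sets of diameter at most $\rho$. For every $L\ge1$,

$$
\mathbb E\,\widetilde{\mathrm{Err}}(L)\le\tfrac14\rho+\tfrac12\sqrt{n/N}.
$$

This is the classical bound for local averaging, together with the observation that Lipschitz training cannot increase the $\ell_1$ error of its targets.

Taking $\rho=\nu$ recovers (2) without knowledge of the feature names. Taking $\rho=N^{-1/(k+2)}$ gives the minimax rate $N^{-1/(k+2)}$ (cf. Stone, 1982). On $\mathcal P_{b,k}$, error $\epsilon$ thus requires order $\epsilon^{-(k+2)}$ examples with averaged labels, against order $\epsilon^{-2k}$ with hard labels and the best $L$.

## 5 Related Work

**Understanding knowledge distillation.** Menon et al. (2021) and Dao et al. (2021) bound the student's error through the teacher's probability estimates. Dao et al. also give examples in which teacher underfitting or overfitting harms the student. The in-sample objective, the data model and the feature-wise bound used here come from Dong et al. (2022). Our results are consistent with their feature-wise lemma, and determine what remains of it under a global constraint.

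**Suboptimality of empirical risk minimization.** Birgé and Massart (1993) obtained entropy upper bounds of the kind in Theorem 3.8 and showed that empirical risk minimization can miss the minimax rate. Chatterjee (2014) gave a convex example, and Kur et al. (2024) proved suboptimality in convex regression. For Lipschitz least squares, the preprint [A] determines the dimensions in which the estimator is minimax under a prescribed bound $L$, quantifies the gap elsewhere, and studies its bias. The preprint [B] shows a dimension transition in sup-norm. Our lower bound holds for all $L$ on one event and matches the untuned upper bound.

**Bias and variance.** Testing first-order optimality against a competitor that fits the noise better is an established technique; see Kur and Rakhlin (2021, Lemma 3.1). Kur et al. (2023) show that, for fixed design and Gaussian noise, least squares over a convex class has variance at most of minimax order. It therefore attains the minimax rate at the center of a symmetric class, where its bias vanishes. Theorem 3.3 is in this spirit, and Theorem 3.5 shows that skewed noise can create a large bias at the center. Our description of noise as transported mass comes from Kantorovich duality, and the word "ratchet" from noise-driven transport in physics (Reimann, 2002).

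## 6 Conclusion and Future Work

A globally Lipschitz teacher trained on hard labels has worst-case error equal to the square root of the feature variation, under every choice of the regularization strength. Locally averaged labels restore the linear dependence. We leave open whether $b_0=3$ is possible, and how strong the drift is for natural input distributions.

## Appendix A. Proof

Write $\hat f=\hat f_L$ and $\varepsilon_i=\sigma(\hat f(x_i))-p_i^*$. An $L$-Lipschitz real function on a subset of $\mathbb R^b$ extends to an $L$-Lipschitz function on $\mathbb R^b$ (McShane, 1934).

### A.1 Two tools

The feasible set in (1) is convex. First-order optimality gives, for every $L$-Lipschitz $g$,

$$
\sum_i(\xi_i-\varepsilon_i)\big(g(x_i)-\hat f(x_i)\big)\le0. \tag{3}
$$

Suppose $L\ge\mathrm{Lip}(f^*)$, and let $\phi_t$ be $\hat f-f^*$ clipped to $[-t,t]$. Then $\phi_t$ is $2L$-Lipschitz, and $\hat f-\phi_t=\mathrm{median}(\hat f-t,f^*,\hat f+t)$ is $L$-Lipschitz. By (3) and $\sigma'\le1/4$,

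$$
\sum_i|\varepsilon_i|\min(4|\varepsilon_i|,t)\le\sum_i\varepsilon_i\phi_t(x_i)\le\sum_i\xi_i\phi_t(x_i). \tag{4}
$$

This also holds when $\hat f=\pm\infty$, since then $\varepsilon=\xi$ and $\phi_t=\pm t$. It holds for targets $\tilde y_i\in[0,1]$ as well, with $\xi_i$ replaced by $\tilde y_i-p_i^*$.

The second tool is standard chaining (Dudley, 1969).

**Lemma A.1.** Let $k\ge3$ and $A\ge1$. Suppose a set splits into at most $A\rho^{-k}$ parts of diameter at most $\rho$, for every $\rho\in(0,1]$. Fix points $x_1,\dots,x_n$ in it, and let $\xi_i$ be independent and centered with $|\xi_i|\le1$. Then

$$
\mathbb E\sup_{\mathrm{Lip}(\phi)\le1,\ |\phi|\le B}\ \sum_i\xi_i\phi(x_i)\le C\sqrt A\,\big(n^{1-1/k}+B\sqrt n\big).
$$

*Proof.* Take $2^{-j}$-nets of size at most $A2^{jk}$ for $0\le j\le j_*=\lfloor k^{-1}\log_2n\rfloor$. Map each $x_i$ to a nearest point of the finest net, and each net point to a nearest point of the next coarser net. Group the examples by their ancestor at level $j$. By Cauchy–Schwarz, the absolute noise sums of these groups have total expectation at most $\sqrt{A2^{jk}n}$. Telescoping $\phi$ along ancestors gives the bound

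$$
n2^{-j_*}+\sum_{j=1}^{j_*}2^{1-j}\sqrt{A2^{jk}n}+B\sqrt{An}.
$$

The middle sum is geometric with ratio at least $\sqrt2$. ∎

### A.2 The upper bounds

*Proposition 3.2.* The left side of (4) is at least $t\sum_i|\varepsilon_i|-Nt^2/16$. On each feature, $\phi_t$ is within $L\nu$ of a number in $[-t,t]$. Let $\Xi_z$ be the noise sum of feature $z$. Then

$$
\mathrm{Err}(L)\le\frac t{16}+\frac{L\nu}t+\frac1N\sum_z|\Xi_z|.
$$

Optimize over $t>0$ and use $\mathbb E\sum_z|\Xi_z|\le\frac12\sqrt{N|\mathcal Z|}$. ∎

*Upper bound in Theorem 3.8.* With $t=4$, (4) gives $4\sum_i\varepsilon_i^2\le\sum_i\xi_i\phi_4(x_i)$. Apply Lemma A.1 to $\phi_4/2$, conditionally on the inputs. This gives $\mathbb E\sum_i\varepsilon_i^2\le C_kN^{1-1/k}$, and Cauchy–Schwarz finishes the proof. ∎

*Proposition 4.1.* Divide (4) by $t$ and let $t\downarrow0$ to obtain $\sum_i|\varepsilon_i|\le\sum_i|\tilde y_i-p_i^*|$. Given the inputs, $\tilde y_i$ has bias at most $\rho/4$. If $x_i$ lies in a part containing $N_s$ examples, the standard deviation of $\tilde y_i$ is at most $1/(2\sqrt{N_s})$. Sum over $i$ and use $\sum_s\sqrt{N_s}\le\sqrt{nN}$. ∎

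### A.3 Theorem 3.3

Condition on the inputs and feature names. Up to a constant, the negative of the objective (1) is $\langle\xi,f\rangle-\Psi(f)$, where $\Psi(f)=\sum_i\log\cosh(f_i/2)$.

Let $\mathcal F\subset\mathbb R^N$ be the set of sample values of $L$-Lipschitz functions, intersected with a cube $[-B,B]^N$. Take $B$ large enough that $\mathcal F$ contains the minimizer for each nonconstant labeling. Constant labelings have probability $2^{1-N}$, which the claimed bound absorbs.

Let $\Pi$ average coordinates within each feature. Then $\|f-\Pi f\|_\infty\le L\nu$ on $\mathcal F$. The set $\mathcal A=\Pi\mathcal F$ is compact, convex and symmetric, and has dimension at most $|\mathcal Z|$. For $a\in\mathcal A$ define

$$
W(a)=\max\{\langle\xi,f-a\rangle: f\in\mathcal F,\ \Pi f=a\}.
$$

The function $W$ is concave and satisfies $|W|\le NL\nu/2$. Changing one label changes $W(a)$ by at most $L\nu$. Since $\xi$ and $-\xi$ have the same law, $\mathbb EW$ is even. It is also concave, so $\mathbb EW(a)\le\mathbb EW(0)$.

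Set $U=\sup_{a\in\mathcal A}(W(a)-W(0))$. Concavity gives $U\le2\sup_{a\in\mathcal A/2}(W(a)-W(0))$. In the norm with unit ball $\mathcal A$, the bounded concave function $W$ is $2NL\nu$-Lipschitz on $\mathcal A/2$, and $\mathcal A/2$ has a $1/N$-net of size at most $(2N)^{|\mathcal Z|}$. The bounded differences inequality on this net yields

$$
\mathbb EU\le CL\nu\sqrt{N|\mathcal Z|\log(2N)}.
$$

Let $\hat a=\Pi\hat f$. Jensen's inequality gives $\Psi(\hat f)\ge\Psi(\hat a)$. A vector attaining $W(0)$ has entries bounded by $L\nu$, so its value of $\Psi$ is at most $NL^2\nu^2/8$. Comparing $\hat f$ with that vector gives

$$
\Psi(\hat a)-\langle\xi,\hat a\rangle\le U+NL^2\nu^2/8.
$$

Let $N_z$ and $\bar y_z$ be the count and mean label of an observed feature $z$. The left side equals

$$
\sum_zN_z\big[\mathrm{KL}(\bar y_z\|\sigma(\hat a_z))-\mathrm{KL}(\bar y_z\|\tfrac12)\big]\ \ge\ \sum_zN_z\big[2(\sigma(\hat a_z)-\bar y_z)^2-4(\bar y_z-\tfrac12)^2\big].
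$$

We also have $\mathbb E\sum_z4N_z(\bar y_z-\frac12)^2\le|\mathcal Z|$. For an example $i$ of feature $z$,

$$
|\varepsilon_i|\le L\nu/4+|\sigma(\hat a_z)-\bar y_z|+|\bar y_z-\tfrac12|.
$$

Average over $i$, apply Cauchy–Schwarz, and bound $\mathbb EU/N$ by $C(L^2\nu^2+|\mathcal Z|\log(2N)/N)$. ∎

### A.4 Lemma 3.4

Let $\varphi(n,n')$ be the mean of $F$ given that the two sums have $n$ and $n'$ terms. It is antisymmetric and vanishes if $nn'=0$. Write $\bar p=1-p$.

For $(n,n')=(2,1)$, the sum $X$ takes the values $2\bar p,\ \bar p-p,\ -2p$ with probabilities $p^2,\ 2p\bar p,\ \bar p^2$. The sum $X'$ takes the values $\bar p,\ -p$ with probabilities $p,\ \bar p$. Hence

$$
\varphi(2,1)=\bar p\big[p^3+2p\bar p\min(\bar p-p,p)\big]-p\bar p^2\min(2p,\bar p)=p\bar p\min(p,\bar p-p)^2,
$$

as one checks separately for $p\le1/3$ and $p\ge1/3$.

The counts $(2,1)$ and $(1,2)$ have probabilities $2\lambda^3e^{-3\lambda}$ and $\lambda^3e^{-3\lambda}$. Since $|F|\le n+n'$, counts with $n+n'\ge4$ contribute $O(\lambda^4)$. ∎

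### A.5 The ratchet

Fix $p\in(0,1/2)$ and let $\theta=\sigma^{-1}(p)$. By Lemma 3.4, fix $\lambda\in(0,1/3]$ with $\mu:=\mathbb EF>0$. Let $m$ and $\ell$ be integers, and let $b\ge3+4m$.

**Geometry.** Write $\mathbb R^b=\mathbb R^3\times\mathbb R^{b-3}$, and call the first component the *base*. Put $\mathbf e=(1,0,0)$. Index $4m$ standard basis vectors of $\mathbb R^{b-3}$ as $e_{t,a}$, with $t$ taken modulo 4 and $a\in[m]$. Define

$$
\mathcal Q=\{(t,3j,3j'):\ t,j,j'\in\mathbb Z,\ \ 0\le t<2\ell^2,\ \ t\bmod2\ell<\ell,\ \ 0\le j,j'<\ell^2\},
$$

so that $|\mathcal Q|=\ell^6$. Let $T\subset\mathbb R^{b-3}$ have mutual distances at least 5 and size

$$
|T|=\lfloor N/(6\lambda m\ell^6)\rfloor\ge1.
$$

For $\tau\in T$, $q=(t,\cdot,\cdot)\in\mathcal Q$ and $a\in[m]$, create a *pair* of sites:

$$
\text{left site }(q,\ \tau+\sqrt2e_{t,a}),\qquad\text{right site }(q+\mathbf e,\ \tau+\sqrt2e_{t,a}).
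$$

We group the pairs as follows.

- A *cell* consists of the $m$ pairs with the same $(\tau,q)$. There are $J=|T|\ell^6$ cells.
- A *chain* is a run of $\ell$ consecutive cells in direction $\mathbf e$. There are $J/\ell$ chains.
- A *block* consists of all cells with the same $\tau$.

**Distribution.** Let $r=1/(12\ell^2)$. The input $rs$ has probability $2\lambda/N$ if $s$ is a left site, and $\lambda/N$ if $s$ is a right site. These inputs have total probability $\alpha=3\lambda mJ/N\in[1/4,1/2]$.

The remaining probability is split equally between two *anchors*, $(\frac{15}{16}\mathbf e,0)$ and $(\mathbf e,0)$. Both are at distance at least $3/4$ from all the inputs $rs$.

For $\delta\in\{0,1/16\}$, the true logit is $\theta+\delta$ at the second anchor and $\theta$ on the rest of the support. It is 1-Lipschitz. Let $D$ be the diameter of the support.

**Proposition A.2.** There are $m$, $\ell_0$ and $c>0$, depending only on $p$, with the following property. If $\ell\ge\max(\ell_0,D+1)$, then with probability at least $3/4$, $\mathrm{Err}(L)\ge c/\ell$ for all $L\ge1/2$. If $\delta=1/16$, the same conclusion holds for all $L\ge0$.

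*Proof.* For each pair, let $X,X'$ be the noise sums at its left and right sites. Put $F=F(X,X')$, $Y=X-F$ and $Y'=X'+F$. Then $|Y|+|Y'|=|X+X'|$, and for all reals $w,w'$,

$$
Xw+X'w'=F(w-w')+Yw+Y'w'. \tag{5}
$$

For a cell $j$, let $F_j$ and $Y'_j$ be the sums of $F$ and $Y'$ over its pairs. For a site $s$, let $\Lambda(s)$ be the distance from its first coordinate to $2\ell\mathbb Z$. Thus $0\le\Lambda\le\ell$, and $\Lambda$ increases by exactly 1 from the left site to the right site of every pair.

In this proof, sums over $i$ exclude the examples at the anchors. We write $x_i=rs_i$, and let $q_i\in\mathcal Q$ index the cell of $s_i$ within its block.

**Step 1: an event that does not depend on $L$.** Define

$$
S=\sum_j|F_j-m\mu|+3\sum_j|Y_j'-m\mu|+\Big|\sum_i\xi_i\Lambda(s_i)\Big|+\sum_{\tau\in T}\ \sup_\phi\sum_{i\text{ in block }\tau}\xi_i\phi(q_i),
$$

where $\phi$ ranges over 3-Lipschitz functions bounded by $12\ell^3$.

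For fixed $m$, the counts of each label at each site of one cell converge to independent Poisson variables as $N\to\infty$. In the limit, $F_j$ and $Y'_j$ are each sums of $m$ independent terms with mean $\mu$. Each term has variance at most 1, because $|F|,|Y'|\le|X'|$. Both sums are bounded by the number of examples in the cell, whose second moment is bounded uniformly in $N$. By uniform integrability, for $N$ large in terms of $m$ and $p$,

$$
\mathbb E|F_j-m\mu|\le2\sqrt m,\qquad\mathbb E|Y'_j-m\mu|\le2\sqrt m.
$$

A large $\ell_0$ ensures this, since $N\ge6\lambda m\ell^6$.

The third term of $S$ has expectation at most $\ell\sqrt{mJ}\le\sqrt m\,J$.

For the fourth term, divide the base by $3\ell^2$ and $\phi$ by $9\ell^2$, and apply Lemma A.1 on $[0,1]^3$. A block with $n$ examples contributes at most $C\ell^2(n^{2/3}+\ell\sqrt n)$ in conditional expectation. Since $\mathbb En\le m\ell^6$, its expected contribution is at most $Cm^{2/3}\ell^6$.

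Thus $\mathbb ES\le Cm^{2/3}J$ with $C$ absolute. Fix $m$ so that $Cm^{2/3}\le m\mu/200$. By Markov's inequality, with probability at least $9/10$,

$$
S\le m\mu J/20. \tag{6}
$$

Call the first and the last $n_0=\lfloor\ell/200\rfloor$ cells of a chain its two *ends*. An end is *thin* if it contains fewer than half of its expected $3\lambda mn_0$ examples. By Chebyshev's inequality, this has probability at most $4/(3\lambda mn_0)$. For large $\ell_0$, each of the following holds with probability at least $19/20$:

- at most a $1/120$ fraction of the chains have a thin end;
- each anchor receives at least $N/8$ examples;
- both labels occur.

We work on the intersection of these events with (6), which has probability at least $3/4$. The rest of the proof is deterministic. Fix any $L$.

**Step 2: the anchors.** If $|\hat f-f^*|>1/64$ at an anchor, then $\mathrm{Err}(L)$ is at least a positive constant and we are done. Assume otherwise. When $\delta=1/16$, this forces $L/16\ge1/16-2/64$, so $L\ge1/2$. We may therefore assume $L\ge1/2$ in both cases.

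Define $u(s)=(\hat f(rs)-\theta)/(Lr)$. This function is 1-Lipschitz. Comparison with the first anchor gives $|u|\le(D+1)/r\le12\ell^3$ on the sites.

**Step 3: a sloped competitor.** Assign numbers $(w,w')$ to the left and right sites of each pair:

$$
(w,w')=\begin{cases}
(\operatorname{sgn}(X+X'),\ \operatorname{sgn}(X+X'))&\text{if }F=0,\\
(\operatorname{sgn}F,\ -1/5)&\text{if }F\ne0,\ Y'=0,\\
(1/5,\ -\operatorname{sgn}F)&\text{if }F\ne0,\ Y'\ne0.
\end{cases}
$$

When $F\ne0$, we have $YY'=0$ and $YF\ge0\ge Y'F$, and the choice gives $w-w'=\operatorname{sgn}F+1/5$. By (5), in all three cases,

$$
Xw+X'w'=|X+X'|+|F|+F/5. \tag{7}
$$

View these numbers as a function $w$ on the sites, and put $G=\Lambda/5+w$. Then $|w|\le1$ and $|G|\le\ell$. We check that $G$ is 1-Lipschitz.

- Across a pair, $G$ changes by $w-w'-1/5\in\{-1,-1/5,1\}$.
- Two sites at distance $d\ge3$ have values of $G$ differing by at most $2+d/5\le d$. This covers sites in different blocks, sites that differ in their second or third base coordinate, and sites of different pairs that use the same vector $e_{t,a}$.
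- Any other two sites are at distance $\sqrt{4+n^2}$, where the integer $n$ is the difference of their first coordinates. Their values of $G$ differ by at most $2+|n|/5$. This is at most $\sqrt{4+n^2}$ because $|n|\le n^2$.

Set $g(rs)=\theta+LrG(s)$ on the sites, and $g=\hat f$ on the anchors. Between a site and an anchor, $g$ changes by at most $Lr\ell+5/64\le L/2$. Hence $g$ is $L$-Lipschitz.

The anchors contribute nothing to (3), and $\varepsilon_iu(s_i)\ge0$. Therefore

$$
\sum_i\xi_i\big(G(s_i)-u(s_i)\big)\le\sum_i\varepsilon_iG(s_i)\le\ell N\,\mathrm{Err}(L). \tag{8}
$$

**Step 4: how well the teacher fits the noise.** The sites of one block that share a base point are at mutual distance 2. Call the midpoint of the range of $u$ on these sites their *level*. On each such set, $u$ is within 1 of the level.

Sites of one block with distinct base points $q,q'$ are within distance $\|q-q'\|+2\le3\|q-q'\|$. Within a block, the level is therefore a 3-Lipschitz function of the base point. It is also bounded by $12\ell^3$.

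Let $h_j$ and $h_j'$ be the levels at the left and right of cell $j$. For a pair in that cell on which $u$ takes the values $u,u'$, identity (5) gives

$$
Xu+X'u'\le|F|+|X+X'|+(X+X')h_j+Y'(h_j'-h_j).
$$

Subtract this from (7) and sum over all pairs. The terms $|F|+|X+X'|$ cancel, leaving

$$
\sum_i\xi_i\big(G(s_i)-u(s_i)\big)\ge\frac15\sum_jF_j-\sum_jY_j'(h_j'-h_j)+\frac15\sum_i\xi_i\Lambda(s_i)-\sum_i\xi_ih_{j(i)},
$$

where $j(i)$ is the cell of example $i$. Now use $|h_j'-h_j|\le3$, the definition of $S$, (6) and (8):

$$
\ell N\,\mathrm{Err}(L)\ge m\mu\Big(\frac J5-\frac J{20}-\sum_j(h_j'-h_j)\Big). \tag{9}
$$

**Step 5: two cases.** Along a chain, $\sum_j(h'_j-h_j)$ telescopes to the last level minus the first. This *rise* is at most $3\ell$. Call the chain *steep* if its rise exceeds $\ell/20$.

Suppose first that at most a $1/60$ fraction of the chains are steep. The total rise is then at most

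$$
\frac J\ell\Big(\frac\ell{20}+\frac{3\ell}{60}\Big)=\frac J{10}.
$$

Since $mJ\ge N/4$, (9) gives $\mathrm{Err}(L)\ge\mu/(80\ell)$.

Otherwise, at least $J/(120\ell)$ chains are steep and have no thin end. In such a chain, the first or the last level exceeds $\ell/40$ in absolute value. Every site in the corresponding end is within distance $n_0+2$ of a site defining that level. For $\ell\ge300$, every site in that end therefore satisfies

$$
|u|\ge\ell/40-n_0-3\ge\ell/100.
$$

The examples there have $|\hat f(x_i)-\theta|\ge Lr\ell/100\ge1/(2400\ell)$, and hence $|\varepsilon_i|\ge c_p/\ell$. Their number is at least

$$
\frac J{120\ell}\cdot\frac{3\lambda mn_0}2=\frac{\alpha Nn_0}{240\ell}\ge cN.
$$

Thus $\mathrm{Err}(L)\ge c_p/\ell$ in this case too. ∎

### A.6 Theorems 3.5, 3.6 and 3.8

*Theorem 3.6.* Take $p=1/3$, $\delta=1/16$, $\ell=\lceil\sqrt{2/\nu}\rceil$ and $b=3+\max(4m,\lceil\log_2N\rceil)$. The hypothesis $N\ge C\nu^{-3}$ ensures $|T|\ge1$. By comparison of volumes, a maximal 5-separated subset of the ball of radius 10 in $\mathbb R^{b-3}$ has at least $2^{b-3}\ge N$ points. Choose $T$ from such a subset. Then $D\le2$ for small $\nu$.

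For each $q\in\mathcal Q$, let the union of the cells $(\tau,q)$ over $\tau\in T$ be one feature. Its diameter after scaling is at most $23r\le\nu$. Let each anchor be a further feature. The true logit is constant on each feature, and $|\mathcal Z|=\ell^6+2\le C\nu^{-3}$. Apply Proposition A.2. ∎

*Theorem 3.5.* By exchanging the labels, assume $p<1/2$. Use the preceding construction with this $p$, with $\delta=0$, and with spread $L\nu$. By Proposition A.2, the teacher with Lipschitz constant 1 has error at least $c_p\sqrt{L\nu}$. Now divide all inputs by $L$. The spread becomes $\nu$ and that teacher becomes $\hat f_L$. The true logit is constant, so it remains 1-Lipschitz. ∎

*Lower bound in Theorem 3.8.* Take $p=1/3$, $\delta=1/16$ and $b_0=3+4m$. Let $\ell$ be the largest integer with $6\lambda m\ell^{2k}\le N$. The required size of $T$ then lies between $\ell^{2(k-3)}$ and $(1+1/\ell)^{2k}\ell^{2(k-3)}$. For large $N$ we can choose

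$$
T\subset\big(5\mathbb Z\cap[0,6\ell^2]\big)^{k-3}\times\{0\}^{b-k}.
$$

Indeed, this grid has at least $(6\ell^2/5)^{k-3}$ points, which suffices for $k\ge4$. For $k=3$ the required size is 1.

The support lies in $[0,1]^b$ and within $\sqrt2r$ of $[0,1]^k\times\{0\}^{b-k}$. This gives $D\le\sqrt k+1$ and the covering condition for $\rho\ge10r$. The support has $2mJ+2\le C_kr^{-k}$ points, which gives the covering condition for $\rho<10r$. So the distribution belongs to $\mathcal P_{b,k}$. Proposition A.2 gives error at least $c/\ell\ge c_kN^{-1/(2k)}$. ∎

*Least squares.* Replace $\sigma$ by the identity and set $\theta=p$. Inequality (3) is then the optimality condition for Lipschitz least squares. The proof of Proposition A.2 uses only (3) and the fact that $\sigma$ has a continuous positive derivative. It therefore applies unchanged, as do the three deductions above.

## Appendix B. Limitations

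We analyze exact minimization over all Lipschitz functions. SoTeacher trains a fixed architecture by gradient methods with a layerwise surrogate for the Lipschitz constant, and may benefit from implicit regularization that (1) omits. Our upper bounds cover one patch and two classes, and we study the teacher's error rather than a particular student's accuracy.

The lower bounds are worst-case statements. The distributions depend on $N$, are atomic, and place neighboring features at distances comparable to their spread. The constant $b_0$ is large and has not been optimized. Theorem 3.8 covers every intrinsic dimension $k\ge3$, but does not cover ambient dimensions below $b_0$, uniformly distributed inputs, or symmetric regression noise.
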